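# Worst-Case Performance of Projection Inequalities for Binary-Integer Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Lejeune and Margot obtain cuts for a knapsack constraint with $n$ binary variables and one general integer variable $y$ by projecting onto $y$ and one sum of binary variables. We determine how much can be gained by projecting onto $y$ and $d\ge1$ sums with overlapping index sets, and adding all resulting cuts at every node of a tree. We maximize a nonnegative linear function over a single such constraint and branch on individual variables. Fix $\alpha\in[0,1]$ and an integer $k\ge0$. Let $d=(2\alpha+o(1))\ln n/\ln\ln n$, and let the number of leaves allowed be at least $(n+2)^k$ and $o(n^{k+1})$. Then the worst-case ratio of the best provable bound to the optimum tends to $1+(1-\alpha)/(1+k(1-\alpha))$. For $1\le d\le n$, we also show that proving optimality takes exactly $2^{n-d}$ leaves in the worst case.

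**Keywords:** cover inequality, binary-integer knapsack constraint, projection, branch-and-cut, subset sum

## 1 Introduction

The subject of this paper is the integer program

$$Z=\max\{c\cdot x+c_yy:(x,y)\in X\},\tag{1}$$

$$X=\{(x,y)\in\{0,1\}^n\times\mathbb Z_+:\ a\cdot x+a_yy\le b,\ y\le M\}.$$

The weights $a_j,a_y$ are positive rationals, the profits $c_j,c_y$ are nonnegative, $a_j\le b$ for all $j$, and $M$ is an integer with $0\le M\le b/a_y$. We write $x(W)=\sum_{j\in W}x_j$.

Lejeune and Margot [19] met the set $X$ in a ship scheduling problem. They proposed several families of cover inequalities for it, all of the form

$$x(W)+sy\le t.\tag{2}$$

For a given $W$, the strongest are the facets of the convex hull of the projection of $X$ onto $(x(W),y)$. Their branch-and-cut algorithms with closed-form members of (2) outperformed a commercial solver on that application.

A natural way to improve these cuts is to project onto $(x(W_1),\dots,x(W_d),y)$. We say that the resulting inequalities have *level* $d$. This is an instance of the local cut approach of Chvátal, Cook and Espinoza [7]. Level $n$ gives the convex hull of $X$. For 0-1 knapsacks, rounding results of Van Vyve and of Faenza and Sanità (see [13]) imply that level $\log_2n+O(1)$ brings the root bound within any fixed factor $1+\epsilon$ of the optimum. We know of no earlier lower bound for overlapping sets $W_i$.

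We give matching upper and lower bounds for the whole approach, branching included. Let $\rho(n,d,L)$ be the worst-case ratio to $Z$ of the best bound proved by a tree that has at most $L$ leaves, branches on individual variables, and uses all locally valid inequalities of level $d$. Fix $\alpha\in[0,1]$ and an integer $k\ge0$. Theorem 4.1 states that

$$\rho(n,d,L)\longrightarrow1+\frac{1-\alpha}{1+k(1-\alpha)}$$

when $1\le d=(2\alpha+o(1))\ln n/\ln\ln n$ and $(n+2)^k\le L=o(n^{k+1})$. At the root the limit is $2-\alpha$. Thus $o(\ln n/\ln\ln n)$ sums are asymptotically no better in the worst case than the continuous relaxation, while $(2+o(1))\ln n/\ln\ln n$ sums close the gap.

Theorem 4.6 concerns proofs of optimality. For $1\le d\le n$, they require exactly $2^{n-d}$ leaves in the worst case, so each additional sum saves exactly one level of branching. This lower bound persists when one branches on arbitrary inequalities of level $d$. Its instances have large coefficients, of polynomial encoding length.

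Section 2 defines the cuts and the trees. Section 3 contains the estimates on subset sums that we need. In Section 4 we prove the two theorems and compare them with earlier results. Section 5 applies them to the cover inequalities of [19], and Section 6 concludes.

## 2 Problem Description

**Definition 2.1** *A vector $\pi\in\mathbb R^n$, and any inequality $\pi\cdot x+sy\le t$, has level $d$ if*

$$\pi\cdot x=\sum_{i=1}^d\lambda_i\,x(W_i)$$

*for some real numbers $\lambda_i$ and some sets $W_i\subseteq\{1,\dots,n\}$, which may overlap or be empty.*

Let $\Sigma(\lambda)=\{\lambda\cdot u:u\in\{0,1\}^d\}$ be the set of subset sums of $\lambda\in\mathbb R^d$. A vector has level $d$ exactly when all its entries lie in one such set. Scaling a vector, or replacing some of its entries by zero, preserves this property.

Overlaps and negative multipliers can lower the level. An example from Moulton's work on subset sums [21] gives

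$$x_1+2x_2+4x_3+8x_4+16x_5=(x_1+x_4)-5(x_2+x_3)+7(x_2+x_4+x_5)+9(x_3+x_5).$$

A *tree* starts from the box $[0,1]^n\times[0,M]$. Each internal node splits its box into two nonempty boxes by a disjunction $z\le r$ or $z\ge r+1$, where $z$ is a variable and $r$ an integer.

The *relaxation* of a leaf consists of the points of its box that satisfy the knapsack constraint and every inequality of level $d$ valid for the points of $X$ in that box. This accounts for all cuts of level $d$ generated at the leaf or at its ancestors. The *bound* of the tree is the largest objective value in the relaxations of its leaves.

**Definition 2.2** *For an instance of (1) with $Z>0$, take the least bound of a tree with at most $L$ leaves and divide it by $Z$. The supremum of this ratio over instances with at most $n$ binary variables is $\rho(n,d,L)$.*

We use the following standard *rounding argument*. The continuous relaxation of (1) has an optimal vertex with at most one fractional variable. Rounding that variable down gives a point of $X$ and loses at most its profit. Every variable that can be positive has profit at most $Z$. Hence $1\le\rho(n,d,L)\le2$.

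## 3 Subset Sums

To imitate an objective function, a cut needs coefficients of many orders of magnitude. In this section, we show that the subset sums of $d$ numbers can cover a length of about $\frac12d\ln d$ on the logarithmic scale, and essentially no more. Both arguments adapt ideas from coin weighing.

### 3.1 Construction

The first lemma is a variant of the detecting matrices of Lindström [20] and Cantor and Mills [5], written with characters as in Bshouty [4].

**Lemma 3.1** *Let $1\le\ell<h$ be integers, $B=2^\ell$ and $m=2^h$. Let $m'$ be the number of subsets of $\{1,\dots,h\}$ with more than $\ell$ elements. Given $\tau_1,\dots,\tau_{m'}>0$, there is a $\lambda\in\mathbb R^m$ such that, for every $i\le m'$ and $g\in\{0,\dots,B\}$, some $v\in\Sigma(\lambda)$ satisfies*

$$|v-g\tau_i|\le g\sum_{i'<i}\tau_{i'}.$$

*Proof.* List these subsets as $S_1,\dots,S_{m'}$ by nondecreasing size. For $\omega\in\{-1,1\}^h$, put

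$$\chi_i(\omega)=\prod_{r\in S_i}\omega_r,\qquad\lambda_\omega=\frac{2B}m\sum_{i=1}^{m'}\tau_i\chi_i(\omega).$$

Fix $i$ and $g$. Among the $2^{|S_i|-1}$ sign patterns on $S_i$ with product $1$, choose $g2^{|S_i|-1-\ell}$. Let $U$ be the set of all $\omega$ that extend a chosen pattern. Then $|U|=gm/(2B)$.

The sum of $\chi_i$ over $U$ is $|U|$. For $i'>i$, the set $S_{i'}$ has an element outside $S_i$. Flipping that coordinate preserves $U$ and negates $\chi_{i'}$, so $\chi_{i'}$ sums to zero over $U$. For $i'<i$, the sum has absolute value at most $|U|$. Hence $v=\sum_{\omega\in U}\lambda_\omega$ is as required. □

**Proposition 3.2** *Fix $0<\delta<1$ and let $\Lambda\to\infty$. For every $z_0>0$ there is a vector $\lambda$ with $(2+o(1))\Lambda/\ln\Lambda$ entries such that $\Sigma(\lambda)$ meets $[(1-\delta)z,z]$ for all $z\in[z_0,z_0e^\Lambda]$.*

*Proof.* Let $J=\lceil3/\delta\rceil$. By scaling, we may assume $z_0=J$. In the notation of Lemma 3.1, take

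$$h=\Big\lfloor\log_2\frac\Lambda{(\ln\Lambda)^2}\Big\rfloor,\qquad\ell=\Big\lfloor\frac h2-h^{2/3}\Big\rfloor,\qquad R=\frac BJ,\qquad r=\Big\lfloor\frac\Lambda{m'\ln R}\Big\rfloor+1.$$

Chebyshev's inequality gives $m'=(1-o(1))m$. Also $\ln R=(\frac12+o(1))\ln\Lambda$, and $r\to\infty$. Therefore $rm=(2+o(1))\Lambda/\ln\Lambda$.

Split the sequence $1,R,\dots,R^{rm'-1}$ into $r$ consecutive groups of $m'$ terms. Apply Lemma 3.1 to each group, and concatenate the $r$ vectors into $\lambda$.

Let $z\in[J,Je^\Lambda]$. Since $R^{rm'}>e^\Lambda$, there is an integer $0\le i<rm'$ with $JR^i\le z<BR^i$. For $g=\lfloor z/R^i\rfloor$ we have $(1-1/J)z\le gR^i\le z$. Some $v\in\Sigma(\lambda)$ differs from $gR^i$ by at most $gR^i/(R-1)$, which is at most $gR^i/J$ for large $\Lambda$. Thus

$$(1-1/J)^2z\le v\le(1+1/J)z.$$

Dividing $\lambda$ by $1+1/J$ completes the proof, since $(1-1/J)^2/(1+1/J)\ge1-3/J$. □

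### 3.2 Limit on the Range Covered

The converse uses an entropy form of the counting argument of Erdős and Rényi [12]. We need one standard fact [8]: an integer random variable with variance $\sigma^2$ has entropy at most $\frac12\ln(18\sigma^2+\frac32)$. It follows by adding an independent uniform variable on $[0,1]$ and comparing with a Gaussian.

**Proposition 3.3** *Let $\lambda\in\mathbb R^d$, let $V\subseteq\Sigma(\lambda)$ be a nonempty set of positive numbers, and let $Q\ge K\ge3$ be integers. The Lebesgue measure $\mu$ of*

$$E=\bigcup_{v\in V}[\ln v,\ \ln v+\ln Q]$$

*satisfies $\mu\le(1+1/K)\,d\,\ln\big(KQ\sqrt{3\mu}\big)$.*

*Proof.* Let $v_1=\min V$, and let $v_{i+1}$ be the least element of $V$ that is at least $Kv_i$. The sequence ends at some $v_q$, and we set $v_{q+1}=\infty$. The intervals $[\ln v_i,\ln v_i+\ln K)$ are disjoint subsets of $E$, so $q\le\mu$. Define

$$r_i=\lfloor\min\{v_{i+1}/v_i,\ KQ\}\rfloor,\qquad\text{so that }K\le r_i\le KQ.$$

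Suppose $v\le z\le Qv$ with $v\in V$, and choose $i$ with $v_i\le z<v_{i+1}$. Since $v<v_{i+1}$, we have $v<Kv_i$. Thus $z<\min\{v_{i+1},KQv_i\}<(r_i+1)v_i$. It follows that

$$\mu\le\sum_{i=1}^q\ln(r_i+1)\le(1+1/K)\sum_{i=1}^q\ln r_i.\tag{3}$$

Write $v_i=\lambda\cdot u^i$ with $u^i\in\{0,1\}^d$. Choose $g_i$ independently and uniformly from $\{0,\dots,r_i-1\}$, and let $Y=\sum_ig_iu^i$. For every $i$,

$$\sum_{i'<i}(r_{i'}-1)v_{i'}\le\sum_{i'<i}(v_{i'+1}-v_{i'})<v_i.$$

Hence $\lambda\cdot Y=\sum_ig_iv_i$ determines all the $g_i$, and $Y$ has entropy $\sum_i\ln r_i$. Each coordinate of $Y$ has variance at most $qK^2Q^2/12$. Subadditivity of entropy gives

$$\sum_{i=1}^q\ln r_i\le\frac d2\ln(3qK^2Q^2).$$

Together with (3) and $q\le\mu$, this proves the claim. □

## 4 Strength of Projection Inequalities

**Theorem 4.1** *Fix $\alpha\in[0,1]$ and an integer $k\ge0$. Let $d=d(n)\ge1$ and $L=L(n)$ satisfy*

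$$\frac{d\ln\ln n}{2\ln n}\to\alpha,\qquad(n+2)^k\le L=o(n^{k+1}).$$

*Then*

$$\lim_{n\to\infty}\rho(n,d,L)=1+\frac{1-\alpha}{1+k(1-\alpha)}.\tag{4}$$

The upper bound follows from Propositions 4.2 and 4.3, since $\eta/(1+k\eta)$ increases with $\eta$. The lower bound is Proposition 4.5 when $\alpha<1$, and is trivial when $\alpha=1$.

### 4.1 Upper Bound

**Proposition 4.2** *For $d$ as in Theorem 4.1, $\limsup_{n\to\infty}\rho(n,d,1)\le2-\alpha$.*

*Proof.* The rounding argument settles $\alpha=0$. Otherwise, fix $0<\alpha'<\alpha$ and $0<\delta\le1/2$. Scale the profits so that $Z=1$, which gives $c_j\le1$ for all $j$. Let $(\bar x,\bar y)$ be any point of the root relaxation.

Call $j$ *large* if $c_j\ge\delta$, *medium* if $\delta/n\le c_j<\delta$, and *small* otherwise. The small indices contribute at most $\delta$ to $c\cdot\bar x$. Let $\sigma$ be the contribution of the medium indices. The rounding argument, applied to their profits alone, gives $\sigma\le1+\delta$.

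Place each medium $j$ at the point $\ln(nc_j/\delta)$ of a circle of length $\ln n$. By averaging, some arc of length $\alpha'\ln n$ contains indices that contribute at least $\alpha'\sigma$. Call them *selected*. The logarithms of their profits lie in two intervals of total length $\alpha'\ln n$.

Lengthen each interval by $\ln n/\ln\ln n$, so that its length $\Lambda$ satisfies $\ln\Lambda\sim\ln\ln n$. Apply Proposition 3.2 to both. This uses $(2\alpha'+o(1))\ln n/\ln\ln n$ numbers. Append the constantly many numbers $\delta^22^i\le1$, $i\ge0$, whose subset sums include every multiple of $\delta^2$ in $[0,1]$. For large $n$, the resulting vector $\lambda$ has at most $d$ entries.

For every large or selected $j$, choose $\pi_j\in\Sigma(\lambda)\cap[(1-\delta)c_j,c_j]$. Set the other $\pi_j$ to zero. The inequality

$$\pi\cdot x+c_yy\le1$$

is valid for $X$ and has level $d$. Hence the large indices, the selected indices and $\bar y$ together contribute at most $1/(1-\delta)$. Therefore

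$$c\cdot\bar x+c_y\bar y\le\frac1{1-\delta}+(1-\alpha')(1+\delta)+\delta\le2-\alpha'+4\delta.$$

Now let $\alpha'\to\alpha$ and $\delta\to0$. □

The next tree enumerates the $k$ most profitable units of a solution, as in Sahni's approximation scheme [23].

**Proposition 4.3** *Let $d,k\ge1$ and $\eta=\rho(n,d,1)-1$. Then*

$$\rho\big(n,d,(n+2)^k\big)\le1+\frac\eta{1+k\eta}.$$

*Proof.* Order all variables, including $y$, by nonincreasing profit. Suppose that the lower bounds at a node sum to less than $k$ and that some variable is not fixed. Take the first such variable $z$, with lower bound $r$, and branch on $z\le r$ or $z\ge r+1$. Distinct leaves have distinct vectors of lower bounds, each with sum at most $k$. There are thus at most $\binom{n+1+k}k\le(n+2)^k$ leaves.

If the vector of lower bounds at a leaf is not in $X$, its relaxation is empty. If all variables are fixed, its value is at most $Z$. At any other leaf, the lower bounds sum to $k$. Let $C$ be their profit. By the choice of branching variables, every unfixed variable has profit at most $C/k$.

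Subtract the lower bounds from the variables. Cuts of level one set to zero the binary variables that exceed the remaining capacity, and reduce the upper bound of $y$ to what fits. What remains is an instance of (1). Its valid inequalities of level $d$ yield cuts of level $d$ at the leaf. Its optimum $Z'$ satisfies $C+Z'\le Z$.

Write the optimal value of the leaf relaxation as $C+Z'+g$. The rounding argument gives $g\le C/k$. The definition of $\eta$ gives $g\le\eta Z'$ (if $Z'=0$, then $g=0$). Hence

$$(1+k\eta)g\le\eta Z'+\eta C\le\eta Z,$$

and the claim follows. □

### 4.2 Lower Bound

We use the weights $p_j=1/j$ for $j=1,\dots,\nu$, whose total is spread evenly over the logarithmic scale. Let $T=\sum_{j=1}^\nu p_j$. For an integer $K\ge3$, define

$$\beta_0=\frac TK+1+\Big(1+\frac1K\Big)d\,\ln\Big(2K^3\sqrt{3\ln(2K^4\nu)}\Big).\tag{5}$$

The following lemma shows that a vector of level $d$ has nearly all its positive mass on a set of weight at most $\beta_0$.

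**Lemma 4.4** *If $\pi\in\mathbb R^\nu$ has level $d$, there is a set $S\subseteq\{j:\pi_j>0\}$ with*

$$p(S)\le\beta_0\qquad\text{and}\qquad\pi(S)\ge(1-1/K)\sum_j\max\{\pi_j,0\}.$$

*Proof.* If $\pi\le0$, take $S=\emptyset$. Otherwise, scale $\pi$ so that its positive entries sum to $T$, and let $S=\{j:\pi_j\ge p_j/K\}$. The positive entries outside $S$ sum to at most $T/K$, which proves the second inequality.

The indices with $\pi_j>Kp_j$ have total weight at most $T/K$. Let $J$ be the set of the other indices in $S$. We may assume $J\ne\emptyset$. Apply Proposition 3.3 with $V=\{\pi_j:j\in J\}$ and $Q=2K^2$. Since $V\subseteq[1/(K\nu),K]$, we have $\mu\le\ln(2K^4\nu)$. Hence $\mu$ is at most the last term of (5).

For $j\in J$ with $j\ge2$, we have $\pi_j\le Kp_j$ and $Kp_{j-1}\le2Kp_j\le Q\pi_j$. The interval $[\ln(Kp_j),\ln(Kp_{j-1}))$ therefore lies in $E$. These intervals are disjoint and have lengths $\ln(j/(j-1))\ge p_j$. Thus $p(J)\le1+\mu$, and $p(S)\le\beta_0$. □

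**Proposition 4.5** *Under the assumptions of Theorem 4.1, with $\alpha<1$, the lower limit of $\rho(n,d,L)$ is at least the right-hand side of (4).*

*Proof.* Fix $K\ge3$ so large that $\theta=1/K+(1+1/K)\alpha<1$. Put

$$\nu=\lfloor n/2\rfloor,\qquad\phi=1+\ln\big((k+2)\log_2n\big),\qquad\beta=\lceil\beta_0+\phi\rceil.$$

Since $T\sim\ln n$, equation (5) gives $\beta/T\to\theta$. We take $n$ large enough that $\beta<T$.

*The instance.* There are $\nu$ *light* binary variables, the $j$th with weight and profit $p_j$. There are $n-\nu$ *heavy* ones, each with weight $H=KT$ and profit $c_0=T-\beta$. The capacity is $b=(k+1)H+\beta$. The variable $y$ plays no role, and we take $a_y=M=1$ and $c_y=0$.

A feasible solution contains at most $k+1$ heavy variables. If it contains $k+1$, its light variables weigh at most $\beta$, and its profit is at most $(k+1)c_0+\beta=kc_0+T$. If it contains fewer, its profit is again at most $kc_0+T$. Hence

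$$Z\le kc_0+T.\tag{6}$$

*A leaf with few fixed variables.* Consider any tree with at most $L$ leaves. Draw an integer point $\xi$ of the root box as follows. Its heavy part is the indicator of a uniformly random set $A$ of $k+1$ heavy variables. Its light variables are independent fair bits, and $y=0$. The point $\xi$ need not belong to $X$, but it lies in the box of exactly one leaf.

A leaf that fixes at least $k+1$ heavy variables to one contains $\xi$ with probability at most $\binom{n-\nu}{k+1}^{-1}$. A leaf that fixes more than $(k+2)\log_2n$ light variables contains $\xi$ with probability at most $n^{-k-2}$. Since $L=o(n^{k+1})$, some outcome $\xi$ lies in a leaf of neither kind.

At this leaf, some variable $j_0\in A$ is not fixed, and the set $F$ of fixed light variables has $p(F)\le\phi$.

*A point in its relaxation.* Obtain $u^1$ from $\xi$ by setting every light variable outside $F$ to $1-1/K$. Obtain $u^0$ from $\xi$ by setting these variables, and also $x_{j_0}$, to zero. Both points lie in the box of the leaf, and $u^0\in X$.

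Consider a cut of level $d$ that is valid at the leaf. Apply Lemma 4.4 to its light coefficients, after replacing those in $F$ by zero. This gives a set $S$ disjoint from $F$. Obtain $u^S$ from $\xi$ by setting the light variables outside $F$ to the indicator of $S$.

The point $u^S$ lies in the box and has weight at most $(k+1)H+\phi+\beta_0\le b$, so it satisfies the cut. By Lemma 4.4, the left-hand side of the cut is no larger at $u^1$ than at $u^S$. Thus $u^1$ satisfies every cut at the leaf, and so does

$$u=(1-1/K)u^1+(1/K)u^0.$$

The weight of $u$ is at most $(k+1-1/K)H+T=(k+1)H\le b$. Hence $u$ belongs to the relaxation of the leaf. Its profit is at least

$$(k+1-1/K)c_0+(1-1/K)^2(T-\phi).$$

Dividing by (6), and using $c_0/T\to1-\theta$ and $\phi/T\to0$, we obtain

$$\liminf_{n\to\infty}\rho(n,d,L)\ge\frac{(k+1-1/K)(1-\theta)+(1-1/K)^2}{k(1-\theta)+1}.$$

As $K\to\infty$, we have $\theta\to\alpha$, and the right-hand side tends to that of (4). □

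This completes the proof of Theorem 4.1. Since $y$ is idle in the construction, the theorem also holds for pure 0-1 knapsacks. The restriction to branching on individual variables matters here, as one branch on the sum of the heavy variables solves this instance.

### 4.3 Proofs of Optimality

The next result has no such restriction. It relies on the general integer variable, which extends every binary vector to a nearly optimal solution.

**Theorem 4.6** *Let $n\ge2$ and $1\le d\le n$.*

*(i) Every instance of (1) has a tree with $2^{n-d}$ leaves whose bound is $Z$.*

*(ii) There is an instance with $n$ binary variables, and integer data of $O(nd\log n)$ bits each, with the following property. Suppose that $X$ is covered by fewer than $2^{n-d}$ sets, each obtained by adding inequalities of level $d$, valid or not, to the continuous relaxation. Then one of these sets contains a point of value at least $Z+1$.*

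Variable bounds have level one, so (ii) applies to the leaves of a tree. It applies equally when the branching disjunctions consist of arbitrary inequalities of level $d$.

*Proof.* For (i), fix $x_{d+1},\dots,x_n$ in all possible ways. Every inequality in $x_1,\dots,x_d,y$ has level $d$. Hence each leaf relaxation is the convex hull of the points of $X$ in its box.

Statement (ii) is vacuous for $d=n$, so let $d<n$. Put $G=n^{2d+2}$, $p_j=G^j$, $P=\sum_{j=1}^np_j$ and $D=2n+2$. Define

$$a_j=c_j=Dp_j+1,\qquad a_y=c_y=D,\qquad b=DP+D-1,\qquad M=P.$$

An integer point of the root box belongs to $X$ exactly when

$$p\cdot x+y\le P.\tag{7}$$

Hence $Z=DP+n$, and $(x,P-p\cdot x)\in X$ for all $x\in\{0,1\}^n$.

One of the covering sets, say $R$, contains more than $2^d$ of these $2^n$ points. An affine subspace of dimension at most $d$ is parametrized by at most $d$ coordinates, so it contains at most $2^d$ binary vectors. Thus $R$ contains points $(x^i,P-p\cdot x^i)$, $i=0,\dots,d+1$, with $x^0,\dots,x^{d+1}$ affinely independent. Let $(\bar x,\bar y)\in R$ be their average, and let

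$$u=(\bar x,\ \bar y+1/2).$$

Both the weight and the profit of $u$ equal $DP+n+1+\sum_j\bar x_j$, which lies between $Z+1$ and $b$. Some $x^i$ is nonzero, so $\bar y\le P-G/(d+2)\le M-1/2$. Hence $u$ lies in the continuous relaxation. It remains to show that $u\in R$.

Suppose that $u$ violates one of the added inequalities $\pi\cdot x+sy\le t$, where $\pi\cdot x=\sum_{r=1}^d\lambda_rx(W_r)$. Since $(\bar x,\bar y)$ satisfies it, $s>0$, and we may assume $s=1$. Its slacks at the $d+2$ points are

$$t-P+(p-\pi)\cdot x^i.$$

They are nonnegative and their average is less than $1/2$. Each is therefore less than $(d+2)/2\le n$, so

$$|(p-\pi)\cdot(x^i-x^0)|<n,\qquad i=1,\dots,d+1.\tag{8}$$

Consider the system

$$\sum_{i=1}^{d+1}w_i\big(x^i(W_r)-x^0(W_r)\big)=0,\qquad r=1,\dots,d.$$

It has more unknowns than equations, and its coefficients are integers of absolute value at most $n$. By Cramer's rule, it has a nonzero integer solution with $|w_i|\le d!\,n^d\le n^{2d}$.

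Let $f=\sum_iw_i(x^i-x^0)$. This integer vector is nonzero by affine independence. It satisfies $\pi\cdot f=0$ and $|f_j|\le n^{2d+1}\le G-1$ for all $j$. From (8),

$$|p\cdot f|=|(p-\pi)\cdot f|<(d+1)\,n^{2d}\,n\le G.$$

On the other hand, if $j$ is the largest index with $f_j\ne0$, then

$$|p\cdot f|\ge G^j-(G-1)\sum_{i=1}^{j-1}G^i=G.$$

This contradiction shows that $u\in R$. □

Inequality (7) is the Chvátal-Gomory cut obtained by dividing the knapsack constraint by $a_y$. A single cut of rank one therefore solves this instance at the root.

### 4.4 Comparison with Other Results

#### 4.4.1 Restricted Coefficients

Faenza and Sanità [13], refining a result of Van Vyve, approximate any down-monotone polytope within $1+\epsilon$ by inequalities with integer coefficients of size $O(n/\epsilon)$. Binary expansion gives these inequalities level $\log_2(n/\epsilon)+O(1)$. For knapsacks and fixed $\epsilon$, Proposition 4.2 lowers the level by a factor of order $\ln\ln n$, and Theorem 4.1 shows that its constant is optimal.

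Bienstock and McClosky [3] show that, for fixed $\gamma>0$, integer coefficients up to $n^{1-\gamma}$ leave a gap tending to 2. This does not bound the strength of level $d$, where the multipliers are unrestricted. The idea of using a heavy item to make the knapsack constraint ineffective on the light items comes from this line of work; see the construction in [13].

Dey, Molinaro and Wang [10] study cuts with few nonzero coefficients. A cut involving at most $d$ binary variables has level $d$, so our lower bounds cover such cuts.

#### 4.4.2 Size of Trees

Approximation by enumeration goes back to Sahni [23]. Bienstock [2] gives a polyhedral version, and Encz, Mastrolilli and Vercesi [11] analyze branch-and-bound as an approximation scheme. Theorem 4.1 determines how the exponent of the tree size trades off against the level of the cuts.

Exponential lower bounds for solving knapsacks exactly are due to Jeroslow [18] and Chvátal [6]. Gu, Nemhauser and Savelsbergh [15] and Hunsaker and Tovey [17] extend them to classes of lifted cover inequalities. The instance in Theorem 4.6 uses a divisibility obstruction like Jeroslow's. Averaging integer points within a leaf is also a familiar device; see Dey, Dubey and Molinaro [9]. What Theorem 4.6 adds is the exact tree size for every level. Lifting can raise the level of an inequality, so our bounds do not contain those of [15, 17].

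#### 4.4.3 Subset Sums

A lemma of Goemans, reported by Radzik [22], bounds by $O(d\log d)$ the length of a geometrically decreasing sequence of signed sums of $d$ numbers. Goldmann showed that this order is attained (see [14]). Moulton [21] studies exact representations of powers by subset sums. The growth rate $d^{d/2}$ also governs the weights of threshold gates and the conditioning of 0-1 matrices, as shown by Håstad [16] and Alon and Vũ [1]. Section 3 gives the approximate versions of these phenomena that our proofs require.

## 5 Application

We first restate Theorem 4.1 for an algorithm that stops at a prescribed tolerance.

**Corollary 5.1** *Fix $\epsilon>0$ and $0\le\alpha<1$, and let $d$ be as in Theorem 4.1. Suppose that $\kappa=1/\epsilon-1/(1-\alpha)$ is not a nonnegative integer, and let $k=\max\{0,\lceil\kappa\rceil\}$. The least $L$ with $\rho(n,d,L)\le1+\epsilon$ is $\Theta(n^k)$.*

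*Proof.* The right-hand side of (4) equals $1+1/(k+1/(1-\alpha))$, which is less than $1+\epsilon$. Hence $(n+2)^k$ leaves suffice for large $n$. If $k\ge1$, the corresponding limit for $k-1$ exceeds $1+\epsilon$. By Theorem 4.1 and monotonicity in $L$, $o(n^k)$ leaves then cannot suffice along any subsequence. □

The Family I, Family II, extended cover and Convex Hull inequalities of [19] all have level one, which corresponds to $\alpha=0$. Consider an algorithm for (1) that branches on individual variables and uses any cuts of the form (2), for all sets $W$. Its worst-case behavior is limited as follows.

- The ratio of its root bound to the optimum tends to 2, as for the continuous relaxation.
- For fixed $0<\epsilon<1$ with $1/\epsilon$ not an integer, it needs $\Omega(n^{\lfloor1/\epsilon\rfloor})$ leaves to reach tolerance $\epsilon$. The tree of Proposition 4.3 attains this order with bound tightening alone, since the rounding argument then allows $\eta=1$.
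- It needs $2^{n-1}$ leaves to prove optimality, against $2^n$ for complete enumeration of the binary variables. This holds even when $a_y$ is smaller than every $a_j$, the situation emphasized in [19].

The first two statements remain true if (2) is replaced by projections onto $o(\ln n/\ln\ln n)$ sums. These are worst-case statements about a single constraint, and they do not conflict with the gains observed in [19] on an industrial model.

## 6 Conclusion

We have determined how far the projection approach to binary-integer knapsack constraints can be taken in the worst case. At the root, the limiting ratio falls linearly from 2 to 1 as the number of sums grows to $2\ln n/\ln\ln n$. With polynomially many leaves and branching on individual variables, it is given by (4). For proofs of optimality, each sum halves the size of the tree and no more.

Two questions remain open. One is the analogue of Theorem 4.1 when branching on sums is allowed. The other is the analogue of Theorem 4.6 for pure 0-1 knapsacks, where no general integer variable is available to fill the remaining capacity.
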